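\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SOS}{\mathsf{SOS}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\numberwithin{equation}{section}
\title{Explicit sum-of-squares certificates for logarithmic Sobolev
inequalities:\\ an elementary convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

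\begin{abstract}
The logarithmic Sobolev constant of a finite Markov chain controls its mixing
time, but it is defined by a nonconvex problem. Faust and Fawzi introduced a
hierarchy of semidefinite programs whose values increase to this constant.
Their convergence proof depends on a representation theorem from real algebraic
geometry for nonnegative polynomials with zeros. In this paper we give a short
proof, for the same hierarchy, in which the sum-of-squares certificate is
written down directly: it is an average of positive semidefinite quadratic
forms with binomial weights. The argument also gives a rate of convergence.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K$ be an irreducible Markov kernel on $\{1,\dots,n\}$, $n\ge2$, with
stationary distribution $\pi$, and put $\pi_*=\min_i\pi_i>0$. Reversibility is
not assumed. All inner products and norms in this paper are weighted by $\pi$,
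so that $\inp{x}{y}=\sum_i\pi_ix_iy_i$ and the all-ones vector $\1$ has norm
one. The \emph{Dirichlet form}
\[
\cE(x,x)=\frac12\sum_{i,j}\pi_iK_{ij}(x_i-x_j)^2
\]
is unchanged when a multiple of $\1$ is added to $x$, and it is positive unless
$x$ is such a multiple.

\paragraph{The logarithmic Sobolev constant}
Write $\Ent_\pi[x^2]=\sum_i\pi_ix_i^2\log(x_i^2/\norm{x}^2)$, where terms with
$x_i=0$ count as zero. The best $\alpha$ in the inequality
\begin{equation}\label{eq:lsi}
\cE(x,x)\ge\alpha\Ent_\pi[x^2]\qquad\forall\,x\in\R^n
\end{equation}
is called the \emph{logarithmic Sobolev constant} of $K$. It is positive and
finite, and it gives bounds on the mixing time that are only doubly logarithmic
in $1/\pi_*$ \cite{DSC}.

\paragraph{Poincar\'e inequality}
Write $\Var_\pi[x]=\norm{x}^2-\inp{x}{\1}^2$. The \emph{Poincar\'e constant} is
the best $\lambda$ in
\begin{equation}\label{eq:poincare}
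\cE(x,x)\ge\lambda\Var_\pi[x]\qquad\forall\,x\in\R^n.
\end{equation}
The two quadratic forms have the same kernel, so $\lambda>0$. Unlike $\alpha$,
this constant is the solution of an eigenvalue problem.

\subsection{Contributions}

We give a new proof of the main theorem of Faust and Fawzi
\cite[Theorems 1.1 and 3.6]{FF}.

\begin{thm}[detailed version in Theorem \ref{thm:main}]\label{thm:intro}
Every irreducible Markov chain on $n$ states has a sequence of lower bounds
$(\alpha_d)_{d\ge2}$ on its logarithmic Sobolev constant $\alpha$ such that\\
(i) for fixed $d$, a semidefinite program of size $O(n^{2d})$ computes
$\alpha_d$;\\
(ii) the sequence is nondecreasing and has limit $\alpha$.
\end{thm}

We use the semidefinite programs of \cite{FF} without change, and we recover the
detailed form of the theorem in full, including feasibility at every level. The
proof also shows that a level $d=O(n\pi_*^{-2}\epsilon^{-2})$ gives relative
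error at most $\epsilon$, whatever the kernel.

The certificate is built from the mean and variance of a binomial distribution
and the fact that a nonnegative quadratic form is a sum of squares. Two other
textbook facts, stated in Section \ref{sec:background}, are needed because of
how the programs are defined. Gaussian quadrature describes the Pad\'e
approximants that occur in them, and the Markov--Luk\'acs theorem shows that
their univariate constraints are semidefinite constraints.

\subsection{Overview of approach}

The difficulty is that \eqref{eq:lsi} is an equality at $x=\1$ for every value
of the constant, so an approximation cannot afford any additive error. On the
unit sphere we therefore write the entropy as $\sum_i\pi_i\varphi(y_i)v_i^2$,
where $\varphi$ is a Lipschitz function, $y=x$ and $v=x-\1$. We then treat $y$
and $v$ as independent. Applying \eqref{eq:lsi} to the reflection of $\1$ in the
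hyperplane $v^\perp$ gives, for each $y$, a nonnegative quadratic form
$Q_y(v)$. The certificate is the expectation of $Q_Y(x-\1)$, where $Y$ is a
rescaled binomial vector with mean $x$. Since only $y$ is randomized, all errors
are small multiples of $\norm{x-\1}^2$, and the Poincar\'e inequality absorbs
them.

\subsection{Related work}

The only earlier proof of Theorem \ref{thm:intro} that we know is the one in
\cite{FF}. It combines a Pad\'e estimate from \cite{FawziFawzi} with the
Weierstrass theorem to approximate the entropy, checks second-order optimality
conditions at $\1$, and then obtains a certificate from a theorem of Nie
\cite{Nie}. That theorem rests on Marshall's boundary Hessian criterion
\cite{Marshall} and Scheiderer's local--global principle \cite{Scheiderer}.
Feasibility at low levels is treated by a separate Gram matrix argument. We use
none of these results.

There are other routes to representations of polynomials with zeros. Burgdorf,
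Scheiderer and Schweighofer \cite{BSS} use pure states. Closest to our argument
is the recent work of Huang \cite{Huang26}, who makes Nie's theorem
quantitative. He writes a corrected objective as $v^\top Hv$, with $H$ a
positive definite polynomial matrix, and applies an effective version
\cite{Huang24} of the matrix Positivstellensatz of Scherer and Hol \cite{SH}.
Kummer and Netzer \cite[\S2.5]{KN}, in another setting, also factor out a zero
and add a semidefinite correction that leaves the polynomial unchanged. Our
proof follows this general pattern. Its new feature is that one explicit
correction, the squared distance to a reflection of $\1$, deals with the zero
and the sphere constraint together. The binomial average of this correction can
be computed exactly, so no matrix Positivstellensatz is needed.

Binomial averaging comes from Bernstein's proof of the Weierstrass theorem
\cite{Bernstein}. Penalty terms and expansions in products of linear factors are
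familiar from constructive proofs of Positivstellens\"atze
\cite{Schweighofer,SH}. The link between Pad\'e approximation and quadrature is
classical \cite[Chapter 5]{BGM}, and we include the short proof of what we need.
Subtracting $t^2-1$ from $t^2\log t^2$ to expose a double zero is also a
standard device. It appears, for example, in the work of Frank and Ivanisvili
\cite{FI}, which extends the separate result of \cite{FF} on short cycles to all
cycles of length at least four.

\subsection{Organization}

Section \ref{sec:background} fixes notation and states the textbook facts.
Section \ref{sec:approach} constructs the certificate and proves Theorem
\ref{thm:intro}. Section \ref{sec:discussion} lists some remaining questions.

\section{Background}\label{sec:background}

\paragraph{Sums of squares}
We write $\R[x]_k$ for the real polynomials of degree at most $k$ in
$x=(x_1,\dots,x_n)$, and $\Sigma[x]_{2k}$ for the sums of squares of elements of
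$\R[x]_k$. Sums and products of sums of squares are sums of squares. By
diagonalization, every nonnegative quadratic form lies in $\Sigma[x]_2$.
Membership in $\Sigma[x]_{2k}$ amounts to the existence of a positive
semidefinite Gram matrix of order $\binom{n+k}{k}$.

\paragraph{Constrained polynomial optimization}
Let $S^\pi=\{x\in\R^n_+:\norm{x}=1\}$. For polynomials $f,g$, the notation
$f\equiv g$ means that $\norm{x}^2-1$ divides $f-g$. The cone used in \cite{FF}
is
\[
\SOS_d(S^\pi)=\Bigl\{f\in\R[x]_{2d}\;:\;f\equiv\sigma_0+\sum_{i=1}^nx_i\sigma_i
\text{ for some }\sigma_0\in\Sigma[x]_{2d},\
\sigma_1,\dots,\sigma_n\in\Sigma[x]_{2d-2}\Bigr\}.
\]
(The multiplier of $\norm{x}^2-1$ automatically has degree at most $2d-2$.)
These convex cones increase with $d$, and their elements are nonnegative on
$S^\pi$.

\paragraph{Univariate polynomials}
The Markov--Luk\'acs theorem \cite[\S1.21]{Szego} says that, for $a>0$, a
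polynomial in $\R[t]_{2k}$ is nonnegative on $[0,a]$ exactly when it lies in
$\Sigma[t]_{2k}+t(a-t)\Sigma[t]_{2k-2}$.

\paragraph{Gaussian quadrature}
For every $m\ge0$ there are distinct nodes $s_1,\dots,s_m\in(0,1)$ and weights
$c_1,\dots,c_m>0$ such that
\begin{equation}\label{eq:gauss}
\int_0^1f(s)\,s\,ds=\sum_{j=1}^mc_jf(s_j)
\qquad\text{for all polynomials $f$ of degree less than $2m$};
\end{equation}
see \cite[\S\S3.3--3.4]{Szego}. For $m=0$ the sum is empty and $f=0$.

\section{Our approach}\label{sec:approach}

Put $b=\pi_*^{-1/2}>1$, so that $|x_i|\le b\norm{x}$ for all $x\in\R^n$. Define
$\varphi:\R\to\R$ by $\varphi(1)=2$ and
\begin{equation}\label{eq:phi}
t^2\log t^2=t^2-1+(t-1)^2\varphi(t).
\end{equation}
The function $t^2\log t^2-t^2+1$ is $C^1$ on $\R$, and it is analytic near
$t=1$, where it equals $2(t-1)^2+O((t-1)^3)$. Hence $\varphi$ is $C^1$ on $\R$.
Its derivative $2(t^2-1-t\log t^2)/(t-1)^3$ tends to zero at $\pm\infty$, so
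\[
C:=\sup_{t\in\R}|\varphi'(t)|
\]
is a finite absolute constant. Averaging \eqref{eq:phi} over the coordinates of
a unit vector gives
\begin{equation}\label{eq:ent}
\Ent_\pi[x^2]=\sum_i\pi_i\varphi(x_i)(x_i-1)^2\qquad\text{whenever }\norm{x}=1.
\end{equation}
There are two tasks, which we take up in turn:
\begin{itemize}
\item to certify \eqref{eq:lsi} by sums of squares, with a small loss, once
$\varphi$ is replaced by a polynomial;
\item to compare $\varphi$ with the rational bounds on the logarithm that the
hierarchy prescribes.
\end{itemize}

\subsection{The sum-of-squares certificate}

The following theorem is the main step.

\begin{thm}\label{thm:cert}
Let $N\ge1$ be an integer and $\delta=b/\sqrt N$. There is a polynomial
$\varphi_N\in\R[t]_N$ such that $|\varphi_N-\varphi|\le C\delta$ on $[-b,b]$ and
\[
F_N(x):=\frac1\alpha\cE(x,x)-\sum_i\pi_i\varphi_N(x_i)(x_i-1)^2
+Cb\delta\norm{x-\1}^2\;\in\;\SOS_{nN+1}(S^\pi).
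\]
\end{thm}

The proof uses the correction term
\[
G(y,v)=\norm{y-\1}^2\norm{v}^2+4\inp{y}{v}\inp{\1}{v}.
\]
It disappears on the sphere when we substitute $y=x$ and $v=x-\1$. Indeed, then
$\norm{v}^2=\inp{x}{v}-\inp{\1}{v}$, so
\begin{equation}\label{eq:Gvanishes}
G(x,x-\1)=\bigl(\inp{x}{v}+\inp{\1}{v}\bigr)^2=(\norm{x}^2-1)^2\equiv0.
\end{equation}

\begin{lemma}\label{lem:Q}
For every $y\in\R^n$ and $\delta>0$, the following quadratic form in $v$ is
nonnegative:
\[
Q_y(v)=\frac1\alpha\cE(v,v)-\sum_i\pi_i\varphi(y_i)v_i^2
+\frac{Cb}{2}\Bigl(\delta\norm{v}^2+\frac{G(y,v)}{\delta}\Bigr).
\]
\end{lemma}

\begin{proof}
By homogeneity and continuity we may assume that $\norm{v}=1$ and that
$a:=\inp{\1}{v}$ is nonzero. Let $u=\1-2av$ be the reflection of $\1$ in
$v^\perp$. Then $\norm{u}=1$ and
\[
\norm{y-u}^2=\norm{y-\1}^2+4a\inp{y-\1}{v}+4a^2=G(y,v).
\]
Apply \eqref{eq:lsi} to $u$, use \eqref{eq:ent}, and divide by $4a^2$. Since
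$|\varphi(y_i)-\varphi(u_i)|\le Cb\norm{y-u}$, we get
\[
\frac1\alpha\cE(v,v)\ge\sum_i\pi_i\varphi(u_i)v_i^2
\ge\sum_i\pi_i\varphi(y_i)v_i^2-Cb\norm{y-u}.
\]
Finally, $\norm{y-u}=\sqrt{G(y,v)}\le\frac12(\delta+G(y,v)/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
For $x\in[-b,b]^n$, let $Y$ be a random vector with independent coordinates,
where $Y_i$ is the average of $N$ independent $\{-b,b\}$-valued variables of
mean $x_i$. Then $Y_i$ has mean $x_i$ and variance $(b^2-x_i^2)/N\le\delta^2$.
Also $\E\,\varphi(Y_i)=\varphi_N(x_i)$, where $\varphi_N$ is the Bernstein
polynomial
\[
\varphi_N(t)=\sum_{k=0}^N\binom Nk\Bigl(\frac{b+t}{2b}\Bigr)^k
\Bigl(\frac{b-t}{2b}\Bigr)^{N-k}\varphi\Bigl(\frac{(2k-N)b}{N}\Bigr).
\]
The first claim follows from
$|\varphi_N(x_i)-\varphi(x_i)|\le C\,\E|Y_i-x_i|\le C\delta$.

The vector $Y$ takes values in a finite grid that does not depend on $x$. The
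probability $w_y(x)$ of a grid point $y$ is a positive constant times a product
of $nN$ factors of the form $b\pm x_i$. Each factor is congruent to an element
of $\Sigma[x]_2$, because
\[
2b(b\pm x_i)\equiv(b\pm x_i)^2+\bigl(b^2\norm{x}^2-x_i^2\bigr)
\]
and the last bracket is a nonnegative quadratic form. By Lemma \ref{lem:Q}, we
also have $Q_y(x-\1)\in\Sigma[x]_2$. Therefore the polynomial
\[
T(x)=\sum_yw_y(x)\,Q_y(x-\1)
\]
is congruent to an element of $\Sigma[x]_{2nN+2}$.

It remains to compute $T$, which on the cube equals $\E\,Q_Y(x-\1)$. As a
function of $y$, the term $G(y,v)$ is $\norm{y}^2\norm{v}^2$ plus an affine
function. The mean and variance of the $Y_i$ thus give
\[
\E\,G(Y,v)=G(x,v)+\frac{b^2-\norm{x}^2}{N}\norm{v}^2.
\]
This formula and the one for $\E\,\varphi(Y_i)$ hold on the whole cube, so they
are polynomial identities. Using \eqref{eq:Gvanishes} and
$\cE(x-\1,x-\1)=\cE(x,x)$, we obtain
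\[
T(x)\equiv\frac1\alpha\cE(x,x)-\sum_i\pi_i\varphi_N(x_i)(x_i-1)^2
+\frac{Cb}{2}\Bigl(\delta+\frac{b^2-1}{N\delta}\Bigr)\norm{x-\1}^2.
\]
Since $b^2=N\delta^2$, this says that
$F_N\equiv T+\frac{Cb}{2N\delta}\norm{x-\1}^2$. As $\deg F_N\le N+2$, the second
claim follows.
\end{proof}

The error term $\norm{x-\1}^2$ can be exchanged for a multiple of the Dirichlet
form. The same exchange will give feasibility at the lowest level of the
hierarchy.

\begin{prop}\label{prop:poincare}
The polynomial $D(x):=\frac2\lambda\cE(x,x)-\norm{x-\1}^2$ belongs to
$\SOS_2(S^\pi)$.
\end{prop}

\begin{proof}
We have $\norm{x-\1}^2\equiv2(1-\inp{x}{\1})$ and
$\Var_\pi[x]\equiv1-\inp{x}{\1}^2$, so
$2\Var_\pi[x]\equiv(1+\inp{x}{\1})\norm{x-\1}^2$. Hence
\[
D(x)\equiv\frac2\lambda\bigl(\cE(x,x)-\lambda\Var_\pi[x]\bigr)
+\sum_ix_i\,\pi_i\norm{x-\1}^2.
\]
The first term is a nonnegative quadratic form by \eqref{eq:poincare}.
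\end{proof}

\begin{remark}[The multipliers $x_i$]
The terms $x_i\sigma_i$ are necessary here, because $D(-\1)<0$. The feasibility
argument in the arXiv version of \cite{FF} omits them, and its identity (3.9)
fails at $x=-\1$. Proposition \ref{prop:poincare} replaces that step.
\end{remark}

\subsection{Upper bounds via Pad\'e approximants}

Let $r_m$ be the $(m+1,m)$ Pad\'e approximant of the logarithm at $t=1$. This is
the rational function with numerator of degree at most $m+1$, and denominator
$S_m$ of degree at most $m$ with $S_m(1)=1$, for which
$r_m(t)-\log t=O((t-1)^{2m+2})$. Cross-multiplying shows that there is at most
one such function.

\begin{lemma}\label{lem:pade}
For every $m\ge0$ the approximant $r_m$ exists, and:\\
(i) $S_m(t)>0$ for $t\ge0$;\\
(ii) $\log t\le r_{m+1}(t)\le r_m(t)\le t-1$ for $t>0$;\\
(iii) $2t^2r_m(t)\le t^2\log t^2+\frac{2b^2}{2m+1}(t-1)^2$ for $0\le t\le b$.
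\end{lemma}

\begin{proof}
For $t>0$ put $z=t-1$ and $\ell(s)=1+sz=1-s+st$. With the nodes and weights of
\eqref{eq:gauss},
\[
\log t=z-z^2\int_0^1\frac{s\,ds}{\ell(s)},\qquad
r_m(t)=z-z^2\sum_{j=1}^m\frac{c_j}{\ell(s_j)}.
\]
The first formula is a direct integration. In the second, the right-hand side
has the required degrees. Expanding $1/\ell$ in powers of $z$ and using
\eqref{eq:gauss} shows that it equals $\log t+O(z^{2m+2})$, so it is indeed
$r_m$. Its denominator is $S_m(t)=\prod_j(1-s_j+s_jt)$, which proves (i).

Let $q(s)$ be a polynomial of degree less than $m$. The functions $1/\ell$ and
$(1-\ell q)^2/\ell$ differ by a polynomial of degree less than $2m$, so they
have the same quadrature error. The quadrature sum of the second function is
nonnegative, and it is zero when $q$ interpolates $1/\ell$ at the nodes. Hence
\begin{equation}\label{eq:min}
r_m(t)-\log t=z^2\min_{\deg q<m}\int_0^1\frac{(1-\ell q)^2}{\ell}\,s\,ds.
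\end{equation}
The minimum is nonnegative and nonincreasing in $m$, and $r_0(t)=t-1$. This
proves (ii).

Statement (iii) is clear at $t=0$. For $0<t\le b$, choose $q$ in \eqref{eq:min}
so that $1-\ell q=(1-\ell/b)^m$. For $s\in[0,1]$ we have $st\le\ell$ and
$t/b\le\min(1,t)\le\ell\le b$, so $t^2s\le b\ell^2$. With
$\theta=\ell/b\in(0,1]$, it follows that
\[
t^2\,\frac{(1-\ell q)^2}{\ell}\,s\le b^2\theta(1-\theta)^{2m}\le\frac{b^2}{2m+1}.
\]
The last step holds because $(2m+1)\theta(1-\theta)^{2m}$ is a binomial
probability. Integrating over $s$ gives (iii).
\end{proof}

For $d\ge2$ and $m\ge0$, the program of Faust and Fawzi is
\begin{equation}\label{eq:H}\tag{$\mathrm{H}_{d,m}$}
\boxed{\;
\frac1{\alpha_{d,m}}:=\inf_{\gamma\in\R,\;p_i\in\R[t]_{2d}}\gamma\;:\;
\begin{cases}
\gamma\cE(x,x)-\sum_i\pi_ip_i(x_i)\in\SOS_d(S^\pi),\\[2pt]
p_i(t)\ge2t^2r_m(t)\ \text{ on }[0,\pi_i^{-1/2}],\quad i=1,\dots,n.
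\end{cases}}
\end{equation}
In \cite{FF} the second constraint is written after multiplication by $S_m$,
which is equivalent by Lemma \ref{lem:pade}(i). It then asks that a polynomial
of degree at most $2d+m$ be nonnegative on an interval. By Section
\ref{sec:background}, \eqref{eq:H} is therefore a semidefinite program.

\subsection{Proof of Theorem \ref{thm:intro}}

\begin{thm}\label{thm:main}
The program \eqref{eq:H} is feasible for all $d\ge2$ and $m\ge0$, and
$0<\lambda/(4b+2)\le\alpha_{d,m}\le\alpha$. The numbers $\alpha_{d,m}$ are
nondecreasing in each index. If $N\ge1$ is an integer and $d\ge nN+1$, then
\begin{equation}\label{eq:rate}
\frac1{\alpha_{d,m}}-\frac1\alpha\le
\frac{4}{\lambda\pi_*}\Bigl(\frac{C}{\sqrt N}+\frac1{2m+1}\Bigr).
\end{equation}
In particular, $\lim_{m\to\infty}\lim_{d\to\infty}\alpha_{d,m}=\alpha$.
\end{thm}

\begin{proof}
\emph{Validity and monotonicity.} On $S^\pi$ we have
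$0\le x_i\le\pi_i^{-1/2}\le b$. By Lemma \ref{lem:pade}(ii), any feasible
$\gamma$ satisfies $\gamma\cE(x,x)\ge\Ent_\pi[x^2]$ on $S^\pi$, and in
particular $\gamma>0$. The inequality extends to $\R^n$ by homogeneity and
$\cE(|x|,|x|)\le\cE(x,x)$. Thus $\gamma\ge1/\alpha$. Increasing $d$ enlarges the
feasible set, and by Lemma \ref{lem:pade}(ii) so does increasing $m$.

\emph{Feasibility.} Take every $p_i$ equal to $p(t)=t^2-1+(2b+1)(t-1)^2$, and
take $\gamma=(4b+2)/\lambda$. On $[0,b]$,
\[
2t^2r_m(t)\le2t^2(t-1)=t^2-1+(2t+1)(t-1)^2\le p(t).
\]
Moreover $\gamma\cE(x,x)-\sum_i\pi_ip(x_i)\equiv(2b+1)D(x)$, which lies in
$\SOS_2(S^\pi)$ by Proposition \ref{prop:poincare}.

\emph{Convergence.} Let $\delta$ and $\varphi_N$ be as in Theorem
\ref{thm:cert}, and set
\[
\eta=C\delta+\frac{2b^2}{2m+1},\qquad
p(t)=t^2-1+(t-1)^2\bigl(\varphi_N(t)+\eta\bigr),\qquad
\gamma=\frac1\alpha+\frac2\lambda(Cb\delta+\eta).
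\]
Then $\deg p\le N+2\le2d$. On $[0,b]$ we have $\varphi_N+C\delta\ge\varphi$, so
\eqref{eq:phi} and Lemma \ref{lem:pade}(iii) give $p(t)\ge2t^2r_m(t)$ there. By
Theorem \ref{thm:cert} and Proposition \ref{prop:poincare},
\[
\gamma\cE(x,x)-\sum_i\pi_ip(x_i)\equiv F_N(x)+(Cb\delta+\eta)D(x)\in\SOS_d(S^\pi).
\]
So $\gamma$ is feasible with every $p_i$ equal to $p$. Since
$C\delta\le Cb\delta=Cb^2/\sqrt N$ and $b^2=1/\pi_*$, this proves
\eqref{eq:rate}. Letting $N\to\infty$ and then $m\to\infty$ gives the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Let $\alpha_d=\alpha_{d,d}$. By Theorem \ref{thm:main} these numbers are
nondecreasing and at most $\alpha$. They tend to $\alpha$ by \eqref{eq:rate}
with $N=\lfloor(d-1)/n\rfloor$. The first constraint of $(\mathrm H_{d,d})$ uses
one Gram matrix of order $\binom{n+d}{d}$, another $n$ of order
$\binom{n+d-1}{d-1}$, and a multiplier in $\R[x]_{2d-2}$, and it imposes
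$\binom{n+2d}{2d}$ linear equations. Each of the $n$ univariate constraints has
a size that depends only on $d$. For fixed $d$, there are thus $O(n^{2d})$
scalar variables and equations.
\end{proof}

\begin{remark}[Rate of convergence]
The classical inequality $\lambda\ge2\alpha$ \cite[Lemma 3.1]{DSC} turns
\eqref{eq:rate} into
\[
\frac{\alpha}{\alpha_{d,m}}-1\le
\frac2{\pi_*}\Bigl(\frac C{\sqrt N}+\frac1{2m+1}\Bigr).
\]
Relative error $\epsilon\in(0,1)$ is therefore reached with
$d=O(n\pi_*^{-2}\epsilon^{-2})$ and $m=O(\pi_*^{-1}\epsilon^{-1})$, where the
implied constants are absolute. Degree bounds were asked for in
\cite[Remark 1]{FF}. That remark concerns a fixed polynomial bound on the
entropy, whereas our estimate is for \eqref{eq:H}, which optimizes over the
polynomials $p_i$.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have proved that the hierarchy of \cite{FF} converges by exhibiting a nearly
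optimal feasible point and its certificate. The construction applies the
logarithmic Sobolev inequality once, in Lemma \ref{lem:Q}, and the Poincar\'e
inequality once, in Proposition \ref{prop:poincare}.

\paragraph{Further work} Two questions remain.
\begin{itemize}
\item We chose binomial weights because their first two moments are easy to
compute. More concentrated polynomial kernels, such as those of
\cite{FangFawzi}, may improve the term $N^{-1/2}$ in \eqref{eq:rate}.
\item The bound \eqref{eq:rate} applies only when $d>n$, so it does not explain
the high accuracy observed in \cite{FF} at $d=3$. It would be useful to know the
worst ratio $\alpha/\alpha_{d,m}$ when $d$ is fixed and $n$ grows.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BGM} G.~A. Baker, Jr. and P.~Graves-Morris.
\emph{Pad\'e Approximants}. Second edition, Cambridge University Press, 1996.

\bibitem{Bernstein} S.~Bernstein.
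D\'emonstration du th\'eor\`eme de Weierstrass fond\'ee sur le calcul des
probabilit\'es. \emph{Comm. Soc. Math. Kharkov}, 13:1--2, 1912.

\bibitem{BSS} S.~Burgdorf, C.~Scheiderer, and M.~Schweighofer.
Pure states, nonnegative polynomials and sums of squares.
\emph{Comment. Math. Helv.}, 87:113--140, 2012.

\bibitem{DSC} P.~Diaconis and L.~Saloff-Coste.
Logarithmic Sobolev inequalities for finite Markov chains.
\emph{Ann. Appl. Probab.}, 6:695--750, 1996.

\bibitem{FangFawzi} K.~Fang and H.~Fawzi.
The sum-of-squares hierarchy on the sphere and applications in quantum
information theory. \emph{Math. Program.}, 190:331--360, 2021.

\bibitem{FF} O.~Faust and H.~Fawzi.
Sum-of-squares proofs of logarithmic Sobolev inequalities on finite Markov
chains. \emph{IEEE Trans. Inform. Theory}, 70(2):803--819, 2024.
Numbering follows arXiv:2101.04988, version of November 2022.

\bibitem{FawziFawzi} H.~Fawzi and O.~Fawzi.
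Semidefinite programming lower bounds on the squashed entanglement.
Preprint, 2022.

\bibitem{FI} R.~L. Frank and P.~Ivanisvili.
The sharp log Sobolev inequality on finite cycles. arXiv:2605.29035, 2026.

\bibitem{Huang24} L.~Huang.
On the complexity of matrix Putinar's Positivstellensatz.
arXiv:2406.13980, 2024.

\bibitem{Huang26} L.~Huang.
Quantitative bounds on the exact relaxation order of the sum-of-squares
hierarchy. arXiv:2612.20930, 2026.

\bibitem{KN} M.~Kummer and T.~Netzer.
The generalized Lax conjecture for strictly hyperbolic polynomials.
arXiv:2609.24542, 2026.

\bibitem{Marshall} M.~Marshall.
Representations of non-negative polynomials having finitely many zeros.
\emph{Ann. Fac. Sci. Toulouse Math.}, 15:599--609, 2006.

\bibitem{Nie} J.~Nie.
Optimality conditions and finite convergence of Lasserre's hierarchy.
\emph{Math. Program.}, 146:97--121, 2014.

\bibitem{Scheiderer} C.~Scheiderer.
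Sums of squares on real algebraic curves. \emph{Math. Z.}, 245:725--760, 2003.

\bibitem{SH} C.~W. Scherer and C.~W.~J. Hol.
Matrix sum-of-squares relaxations for robust semi-definite programs.
\emph{Math. Program.}, 107:189--211, 2006.

\bibitem{Schweighofer} M.~Schweighofer.
An algorithmic approach to Schm\"udgen's Positivstellensatz.
\emph{J. Pure Appl. Algebra}, 166:307--319, 2002.

\bibitem{Szego} G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}. Fourth edition, American Mathematical Society,
1975.

\end{thebibliography}

\end{document}
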